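\documentclass[reprint,prl,aps,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\head}[1]{\par\vspace{12pt}\textbf{#1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Odds of a Free Ride for an Information Engine with Costly Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A demon that pays a cost $C$ for each exact position reading must drag an overdamped particle with a harmonic trap, which has to reach a target by a deadline. The best mean performance is known. We ask for the best probability that a single trip pays for itself. For long trips at fixed velocity we find the exact optimal exponent, over all adaptive driving and measurement policies, of failure inside the region of mean profitability and of success outside it. With periodic readings, the driving law that is best on average has a failure exponent of at most $1/8$ per relaxation time, whereas the optimal exponent grows without bound at low cost and low speed. Readings that lose money on average can still be worth buying: they raise the probability of a free trip exponentially if and only if $C<k_BT\ln2$, while the threshold for the mean is $k_BT/2$. The same threshold $k_BT\ln 2$ holds in every linear equilibrium medium with short memory and a nondegenerate spectrum, including inertial and viscoelastic ones.
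\end{abstract}

\maketitle

\textbf{Introduction.}

Dragging a colloid with an optical trap costs work \cite{schmiedl}, and feedback can recover this work from the bath \cite{abreu,bauer}. Feedback laws that minimize the mean work are known for continuous noisy observation \cite{taghvaei}, for stepwise equilibration \cite{mottes} and for active particles \cite{garcia,stutzer}. Panizon \cite{panizon} put a price $C$ on each reading and optimized driving and measurement together. In that solution readings are useless for $C\ge C_{max}=k_BT/2$, and a long trip at velocity $v$ is profitable on average precisely below an envelope $C_{env}(v)$. Transport at negative mean work has since been observed \cite{reinalter}.

An average does not say whether a given trip ends in credit. We therefore ask: \textit{what is the largest probability that the work and the measurement bill add up to at most zero, and how should the demon act to reach it?} We call this event a free ride.

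The closest earlier results concern protocols without feedback. The probability of spending less than the free-energy difference has been maximized in the quasistatic limit \cite{cavina}, bounded at finite time \cite{miller}, measured \cite{maillet,barros}, and studied for standard optical-trap protocols \cite{freelunch}. Work variance \cite{solon} and expected utility \cite{ducuara} have also served as objectives. To our knowledge, the optimal odds have not been found for a demon that decides from its own record when to pay for the next reading.

Two ideas from control theory are our starting point. Linear-quadratic problems stay solvable when the cost is exponentiated \cite{jacobson}, even under partial observation \cite{whittle,bensoussan}. Such costs are dual to large-deviation objectives, as is known in portfolio theory for rare gains \cite{pham} and rare losses \cite{hata}. For losses this duality is not automatic, since a large exponential moment need not imply a large failure probability. We need a separate argument that defeats every adaptive schedule.

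We first reduce the exponential-cost problem at finite time to a deterministic scheduling problem. For long trips with exact readings we then obtain the optimal exponents on both sides of $C_{env}(v)$, and show that the mean-optimal driving law with periodic readings can fall far short of them. Finally we prove that the price below which readings improve the exponent of a free ride is $k_BT\ln2$, in a broad class of linear media.

\head{Model and Policies.}
We use units in which $k_BT$, the stiffness $\kappa$ and the friction $\gamma$ equal one. The speed limit $v_{max}$ of Ref.~\cite{panizon} is then also one. The particle obeys
\begin{equation}\label{eq:sde}
dx=(\lambda-x)\,dt+\sqrt2\,dB,\qquad x_0\sim\mathcal N(0,1).
\end{equation}
The trap center $\lambda$ starts at $0$ and must equal $\lambda_f$ at time $t_f$. Jumps are allowed. The work done up to time $t$ is
\begin{equation}\label{eq:work}
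W_t=\tfrac12\lambda_t^2-\int_{[0,t]}x\,d\lambda,\qquad W=W_{t_f}.
\end{equation}

We consider the two sensors of Ref.~\cite{panizon}. The binary (on/off) sensor returns $x$ exactly at cost $C_i=C>0$. The variable-precision sensor adds independent Gaussian noise of a chosen variance and costs $C_i=c(1/\Sigma_i^+-1/\Sigma_i^-)$, with $c>0$. Here $\Sigma_i^-$ and $\Sigma_i^+$ are the conditional variances of $x$ before and after reading $i$. Between readings $\dot\Sigma=2(1-\Sigma)$. With $N$ readings the realized cost is
\begin{equation}
\J=W+\sum_{i=1}^N C_i .
\end{equation}

At the start and after each reading, a \textit{policy} chooses the time and precision of the next reading, if any, and a trap path of bounded variation until then. These choices are arbitrary measurable functions of the readings so far, which are the demon's only information. We require $N$ to be bounded, by a constant that may depend on the policy and on $t_f$. This includes the discrete-time policies of Ref.~\cite{panizon} for every time step. A \textit{schedule} is a deterministic list of reading times and precisions.

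For a blind protocol $W$ is Gaussian with variance twice its mean \cite{mazonka}, and the least mean is \cite{schmiedl}
\begin{equation}\label{eq:D}
D=\lambda_f^2/(t_f+2).
\end{equation}
The best blind probability of saving a fraction $\epsilon\in(0,2)$ of this amount, that is of $W\le(1-\epsilon)D$, is therefore
\begin{equation}\label{eq:blind}
\tfrac12\operatorname{erfc}\big(\epsilon\sqrt D/2\big)=e^{-\epsilon^2D/4+o(D)}.
\end{equation}
A free ride is the case $\epsilon=1$.

\head{The Exponential Cost at Finite Time.}
Consider the objective $\theta^{-1}\ln\E e^{\theta\J}$. It describes a cautious demon for $\theta>0$ and a gambling one for $\theta<0$. Write
\begin{equation}
q=1+\theta,\qquad s=t_f-t,\qquad a=\frac{s}{s+2q},
\end{equation}
and let $g_\theta(\Sigma)=\ln(1+\theta\Sigma)/(2\theta)$, with $g_0(\Sigma)=\Sigma/2$. To a reading at time $t_i$, where $a=a_i$, we assign the value
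\begin{equation}
g_i=g_\theta(a_i\Sigma_i^-)-g_\theta(a_i\Sigma_i^+).
\end{equation}

\begin{theorem}\label{th:exp}
For either sensor, any $t_f>0$ and $\lambda_f$, and any nonzero $\theta>-1$,
\begin{equation}\label{eq:value}
\inf_{\rm policies}\frac1\theta\ln\E e^{\theta\J}=(1+\theta)D-\Gamma_\theta,
\end{equation}
where $\Gamma_\theta$ is the supremum of $\sum_i(g_i-C_i)$ over schedules. For any given schedule, an optimal trap path after reading $i$ is
\begin{equation}\label{eq:law}
\begin{split}
\lambda_t&=\hat x_i+u_i\,(t-t_i+1+2\theta),\\
u_i&=\frac{\lambda_f-\hat x_i}{t_f-t_i+2+2\theta},
\end{split}
\end{equation}
with a last jump to $\lambda_f$ at $t_f$. Here $t_0=0$ and $\hat x_0=-2\theta\lambda_f/(t_f+2)$. For $i\ge1$, $\hat x_i$ is the reading itself (binary sensor) or the estimate defined in Appendix A (variable precision).
\end{theorem}

The form of this solution is an instance of Whittle's risk-sensitive certainty equivalence \cite{whittle}. As $\theta\to0$ it becomes the solution of Ref.~\cite{panizon}, with $a/2$ as the thermodynamic yield. A cautious demon places the trap further ahead of the particle, by the factor $1+2\theta$, and so tends to run ahead of schedule.

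\head{The Steady-State Yield.}
From now on $\lambda_f=vt_f$ with $v>0$. For the binary sensor, Appendix B shows that $\Gamma_\theta/t_f$ converges as $t_f\to\infty$ to
\begin{equation}\label{eq:P}
\Pw(\theta)=\sup_{h>0}\frac{g_\theta(1-e^{-2h})-C}{h}.
\end{equation}
This vanishes if $C\ge g_\theta(1)$. Otherwise $\Pw\in(0,1)$ and the best period $h$ are determined by
\begin{equation}\label{eq:closed}
\begin{split}
2C&=\Pw\ln\Pw+\Big(\Pw+\frac1\theta\Big)\ln\frac{1+\theta}{1+\theta\Pw},\\
e^{-2h}&=\frac{(1+\theta)\Pw}{1+\theta\Pw}.
\end{split}
\end{equation}
At $\theta=0$ the first line reads $2C=1-\Pw+\Pw\ln\Pw$. Setting $\Pw=v^2$ in it gives the envelope $C_{env}(v)$.

\head{The Odds of a Free Ride.}
We allow a budget $jt_f$, so that a free ride is $j=0$. The least mean cost per unit time is $j_0=v^2-\Pw(0)$. Define
\begin{equation}\label{eq:R}
R(j)=\sup_{\theta>-1}\ \theta\big[\,j+\Pw(\theta)-(1+\theta)v^2\big].
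\end{equation}

\begin{theorem}\label{th:odds}
Take the binary sensor, and let $-v^2<j\le v^2$.

(i) If $j<j_0$, then $R(j)>0$ and
\[
\sup_{\rm policies}\PP(\J\le jt_f)=e^{-R(j)t_f+o(t_f)}.
\]

(ii) If $j>j_0$, then $R(j)>0$ and
\[
\inf_{\rm policies}\PP(\J> jt_f)=e^{-R(j)t_f+o(t_f)}.
\]
In both cases, periodic readings with the law (\ref{eq:law}) come arbitrarily close to the exponent $R(j)$.
\end{theorem}

For $j=0$, one formula thus gives the odds on both sides of $C_{env}(v)$. Inside the envelope the demon should be cautious, and $R$ measures its reliability. Outside it should gamble, and $R$ measures how much luck it needs. The maximizing $\theta$ in Eq.~(\ref{eq:R}) sets the driving law and, through Eq.~(\ref{eq:closed}), the period. The velocity therefore enters the choice of period, from which it is absent in the mean-optimal solution.

Part (i) is proved in Appendix C and part (ii) in Appendix D. The latter exhibits bad luck against which no policy can insure. It consists of a steady headwind together with readings that fall unusually close to their predicted values, by an amount tuned to each waiting time that the demon chooses.

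\head{Fragility of the Mean-Optimal Law.}
As $C\downarrow0$ we have $\Pw(\theta)\uparrow1$. For $v<1$ the optimal failure exponent then tends to
\begin{equation}\label{eq:cheap}
\lim_{C\to0}R(0)=\frac{(1-v^2)^2}{4v^2},
\end{equation}
which is unbounded at low speed. The law that is best on average has no such reserve.

\begin{theorem}\label{th:fragile}
Use the law (\ref{eq:law}) with $\theta=0$ and exact readings at times $0,h,\dots,t_f-h$. For all fixed $h,C,v>0$, as $t_f\to\infty$ through multiples of $h$,
\[
\PP(\J>0)\ge e^{-t_f/8-o(t_f)}.
\]
\end{theorem}

This law spreads each setback evenly over the remaining time, which leaves it exposed to a headwind that strengthens toward the deadline. The number $1/8$ comes from the constant in Hardy's inequality (Appendix E). As an example, take $C=0.05$ and $v=0.2$. The choice $\theta=2$, $h=0.2$ in Eqs.~(\ref{eq:P}) and (\ref{eq:R}) gives $R(0)>0.52$, more than four times this ceiling.

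\head{The $k_BT\ln2$ Threshold.}
We now ask at what price readings stop improving on Eq.~(\ref{eq:blind}). The answer does not need Eq.~(\ref{eq:sde}). In any linear equilibrium medium, the fluctuation--dissipation theorem gives
\begin{equation}\label{eq:medium}
x_t=\xi_t+\int_{[0,t]}\big[1-G(t-t')\big]\,d\lambda_{t'} .
\end{equation}
Here $\xi$ is the motion in a trap at rest: a centered stationary Gaussian process with continuous paths and covariance $G$, where $G(0)=1$. Let $D$ again denote the infimum of the blind mean work. Equation~(\ref{eq:blind}) is unchanged.

Call the medium \textit{regular} if $|G|$ is bounded on $[0,\infty)$ by a decreasing integrable function, and if its Fourier transform satisfies $\hat G(\nu)\ge A(1+\nu^2)^{-n}$ for some $A,n>0$. Examples are Eq.~(\ref{eq:sde}), the underdamped particle, and a particle in a solvent with finitely many Maxwell modes.

\begin{theorem}\label{th:ln2}
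Take the binary sensor in the medium (\ref{eq:medium}). For $0<\epsilon<2$ let
\begin{equation}\label{eq:Ceps}
C_\epsilon=-\frac1\epsilon\ln\Big(1-\frac\epsilon2\Big).
\end{equation}

(i) For every policy, every $t_f$ and every $\theta\in(-1,0)$,
\begin{equation}\label{eq:ineq}
\E\big[(1+\theta)^{N/2}e^{\theta W}\big]\le e^{\theta(1+\theta)D}.
\end{equation}
If $C\ge C_\epsilon$, it follows that $\PP(\J\le(1-\epsilon)D)\le e^{-\epsilon^2D/4}$.

(ii) Suppose that the medium is regular and $C<C_\epsilon$. For each $v>0$ there is $\delta>0$ such that, for all large $t_f$, some policy has
\[
\PP(\J\le(1-\epsilon)D)\ge e^{-\epsilon^2D/4+\delta t_f}.
\]
\end{theorem}

The proof is in Appendix F. The threshold $C_{max}=k_BT/2$ of Ref.~\cite{panizon} is the limit of vanishing savings, $\epsilon\to0$. For a free ride the threshold is
\begin{equation}
C_{\epsilon=1}=k_BT\ln2,
\end{equation}
whatever the velocity, stiffness, mass or relaxation spectrum of a regular medium. For $k_BT/2<C<k_BT\ln2$, every reading raises the mean cost of the engine (\ref{eq:sde}), yet a demon that keeps reading breaks even exponentially more often than any blind one.

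This is not Landauer's bound, since an exact reading carries infinitely many bits. The origin of the constant can be seen from a marginal estimate. A tailwind $w$ has log-probability $-w^2/4$ and saves $wv$ per unit time. A blind free ride needs $w=v$, where one more unit of savings costs $1/2$ in log-probability. Inflating the variance of an isolated reading by a factor $\rho$ costs $(\rho-1-\ln\rho)/2$ and saves $\rho/2-C$. The trade is best at $\rho=2$, where it gains $(\ln2-C)/2$.

\head{The Variable-Precision Sensor.}
For this sensor and the dynamics (\ref{eq:sde}), Eq.~(\ref{eq:P}) is replaced by
\begin{equation}\label{eq:Pc}
\Pw(\theta)=\max_{y\ge0}\Big[\frac{y}{y+1+\theta}-2cy(1+y)\Big].
\end{equation}
The maximizer corresponds to holding the variance at $\Sigma=1/(1+y)$. The formula of Theorem~\ref{th:odds}(i) holds with this $\Pw$, and readings improve on the exponent (\ref{eq:blind}) if and only if $c<1/(2-\epsilon)$ (Appendices B and C). For a free ride the threshold is $(k_BT)^2/\kappa$, exactly twice the value $c_{max}$ of Ref.~\cite{panizon}.

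\head{Conclusion.}
The envelope of mean profitability is the zero set of an explicit exponent, which gives the best odds of a free ride on either side of it. Aiming at these odds changes the trap placement, the measurement period and the price worth paying for a reading. The required protocol is still a sequence of jumps and ramps, so it needs no hardware beyond that of Ref.~\cite{reinalter}. As in Ref.~\cite{panizon}, $C$ is a device parameter and does not include the cost of resetting the record \cite{mottes}.

We have not determined subexponential prefactors, or the exponents for budgets outside $(-v^2,v^2]$. For the variable-precision sensor with $j>j_0$, our argument shows that $R(j)$ is an achievable failure exponent but not that it is optimal.

\appendix

\section{A. Solution of the Exponential-Cost Problem}

We prove Theorem~\ref{th:exp} through an identity that holds for every policy. In Eq.~(\ref{eq:medium}), here with $G(t)=e^{-|t|}$, the difference $x-\xi$ is a known function of the record. Conditioning on one reading at a time then shows that, given the record, the path is Gaussian. Its covariance is the one it would have if the realized schedule had been fixed in advance.

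\subsection*{Completing the Square}

Put $\ell=s+2q$ and $k=q/\ell$, so that $a=1-2k$ and $\dot k=k^2/q$. Define
\begin{equation}
\begin{split}
Y_t&=W_t-\tfrac12(x_t-\lambda_t)^2+k(\lambda_f-x_t)^2\\
&=\int_0^t\lambda\,dx-\tfrac12x_t^2+k(\lambda_f-x_t)^2 .
\end{split}
\end{equation}
This process is continuous, and $Y_{t_f}=W$. With $m=\lambda-x$ and $n=k(\lambda_f-x)$, It\^o's formula gives
\[
dY=(m^2-2mn+n^2/q-a)\,dt+\sqrt2(m-2n)\,dB .
\]
Since $1/q+4\theta=(1+2\theta)^2/q$,
\begin{equation}\label{eq:ito}
de^{\theta Y}=\theta e^{\theta Y}\big[(qr^2-a)\,dt+\sqrt2(m-2n)\,dB\big],
\end{equation}
where
\[
r=\lambda-x-(1+2\theta)(\lambda_f-x)/\ell .
\]
The slope of $r$ in $x$ is $-b$, with $b=(s+1)/\ell$.

\subsection*{A Conserved Expectation}

Fix the first $i$ readings. Until the next one, let $Z_t$ be the conditional expectation of $e^{\theta Y_t}$. Now $Y_t$ equals $-ax_t^2/2$ plus an affine functional of the path, bounded by a constant times $1+\sup|x|$. All conditional variances of $x$ are at most one, so Borell's inequality makes $\exp(\beta\sup x^2)$ integrable for every $\beta<1/2$. Because $\theta>-1$, the product of $\sup e^{\theta Y}$ with any power of $\sup|x|$ is integrable. The stochastic integrals in $d e^{\theta Y}$ and $d(xe^{\theta Y})$ are therefore martingales.

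Under the weight $e^{\theta Y_t}/Z_t$, the position $x_t$ is Gaussian with variance $S=\Sigma/(1+\theta a\Sigma)$. Call its mean $\hat x$, and let $\hat r$ be the value of $r$ at $x=\hat x$. Equation~(\ref{eq:ito}) gives
\[
\dot Z/Z=\theta\,(q\hat r^2+qb^2S-a).
\]
From $\dot a=-2q/\ell^2$, $\dot\Sigma=2(1-\Sigma)$ and $q(s+1)^2=\theta s^2+q+s\ell$, we also find
\[
\frac{d}{dt}\,\frac12\ln(1+\theta a\Sigma)=\theta\,(a-qb^2S).
\]
Hence
\[
M_t=Z_t\sqrt{1+\theta a\Sigma}\,\exp\Big[\theta\sum_{t_i\le t}g_i-\theta q\int_0^t\hat r^2dt'\Big]
\]
is constant between readings. At a reading, the conditional mean of $Z$ is preserved, and the factor $e^{\theta g_i}$ cancels the jump of the square root. Thus $\E M_{t_f}$ equals the value of $M$ before any reading.

At $t=0$ we have $Y_0=k\lambda_f^2-2k\lambda_fx_0-ax_0^2/2$ and $1+\theta a=k(t_f+2)$. A Gaussian integral gives the initial value
\[
\ln M=\theta k\lambda_f^2+\frac{2\theta^2k^2\lambda_f^2}{1+\theta a}=\theta qD .
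\]
At $t_f$ we have $a=0$. Every policy therefore satisfies
\begin{equation}\label{eq:identity}
\E\exp\Big[\theta\Big(W+\sum_ig_i-q\int_0^{t_f}\hat r^2dt\Big)\Big]=e^{\theta qD}.
\end{equation}
On every trajectory, the quantity in round brackets is at most $\J+\Gamma_\theta$. The map $X\mapsto\theta^{-1}\ln\E e^{\theta X}$ is increasing for either sign of $\theta$. This proves the lower bound in Eq.~(\ref{eq:value}).

\subsection*{The Optimal Path}

For a fixed schedule, Eq.~(\ref{eq:identity}) shows that a policy with $\hat r\equiv0$ is optimal and has value $qD-\sum_i(g_i-C_i)$. It remains to construct one. Applying It\^o's formula to $xe^{\theta Y}$ and dividing by $Z$ gives, between readings,
\[
\dot{\hat x}=\frac{\lambda_f-\hat x}{\ell}+(1+2\theta-2\theta qbS)\,\hat r .
\]
Initially $\hat x=-2\theta k\lambda_f/(1+\theta a)=\hat x_0$. A reading $y$ with noise variance $\sigma^2$ changes $\hat x$ to
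\[
\hat x_i=\hat x+\frac{S}{S+\sigma^2}(y-\hat x),
\]
and an exact reading changes it to $y$.

Let $z=\hat x_i+u_i(t-t_i)$, which solves $\dot z=(\lambda_f-z)/\ell$. The path (\ref{eq:law}) gives $\hat r=b(z-\hat x)$. Thus $z-\hat x$ solves a homogeneous linear equation with zero initial value, and $\hat r\equiv0$. $\square$

\section{B. The Long-Time Yield}

We show for both sensors that $\Gamma_\theta/t_f\to\Pw(\theta)$, and that $\Pw$ is nonnegative, nonincreasing and continuously differentiable on $(-1,\infty)$. We use
\[
g_\theta(\Sigma)=\frac12\int_0^\Sigma\frac{d\sigma}{1+\theta\sigma},
\]
which is smooth, increasing in $\Sigma$ and decreasing in $\theta$.

\subsection*{The Binary Sensor}

Write $\Sigma_h=1-e^{-2h}$. Letting $h\to\infty$ in Eq.~(\ref{eq:P}) shows that $\Pw\ge0$. The first reading contributes at most $g_\theta(1)$ to $\Gamma_\theta$. A reading after a gap $h$ contributes at most $g_\theta(\Sigma_h)-C\le\Pw h$. So $\Gamma_\theta\le g_\theta(1)+\Pw t_f$. Periodic schedules give the matching lower limit, since $a\to1$ as $s\to\infty$.

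The derivative of $g_\theta(\Sigma_h)$ in $h$ is $(1-\Sigma_h)/(1+\theta\Sigma_h)$, which falls from $1$ to $0$ with negative slope. If $C<g_\theta(1)$, the maximizer in Eq.~(\ref{eq:P}) is therefore unique and smooth in $\theta$, and it satisfies
\begin{equation}\label{eq:foc}
\Pw=\frac{1-\Sigma_h}{1+\theta\Sigma_h},\qquad \Pw'=\frac{\partial_\theta g_\theta(\Sigma_h)}{h}<0.
\end{equation}
Solving the first relation for $\Sigma_h$ and inserting it into $C=g_\theta(\Sigma_h)-\Pw h$ gives Eq.~(\ref{eq:closed}).

Since $g_\theta(\Sigma_h)\le h$, the maximizer has $h\ge C$, so $\Pw\le(g_\theta(1)-C)/C$. As $g_\theta(1)\downarrow C$ we get $\Pw\to0$, hence $h\to\infty$ and $\Pw'\to0$. Thus $\Pw$ joins the zero function with a continuous derivative.

\subsection*{The Variable-Precision Sensor}

Let $\psi(\sigma)=1/[2(1+\theta\sigma)]-c/\sigma^2$ and $\Psi(\Sigma)=\int_0^\Sigma\max(\psi,0)\,d\sigma$. Equation~(\ref{eq:Pc}) is the maximum of $2(1-\sigma)\psi(\sigma)$ over $0<\sigma\le1$, written in terms of $y=1/\sigma-1$.

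Because $a/(1+\theta a\sigma)\le1/(1+\theta\sigma)$, we have $g_i-C_i\le\Psi(\Sigma_i^-)-\Psi(\Sigma_i^+)$. Between readings $\Psi(\Sigma)$ grows at rate at most $\Pw$. So $\Gamma_\theta\le\Psi(1)+\Pw t_f$. For the matching lower limit, reset the variance to the maximizing $\sigma$ with period $h$, let $t_f\to\infty$, and then let $h\to0$.

The bracket in Eq.~(\ref{eq:Pc}) is strictly concave in $y$, nonincreasing in $\theta$, and zero at $y=0$. Its maximizer is unique and continuous in $\theta$, so $\Pw$ is continuously differentiable. Its slope at $y=0$ shows that $\Pw>0$ exactly when $2c(1+\theta)<1$.

\section{C. Rare Success}

We prove Theorem~\ref{th:odds}(i) for both sensors, by the duality argument of Ref.~\cite{pham}. Let $F(\theta)$ be the function maximized in Eq.~(\ref{eq:R}), and let $\theta_b=(j-v^2)/(2v^2)\in(-1,0)$.

Since $j<j_0$, we have $F\le0$ for $\theta\ge0$ and $F'(0)<0$. On $(-1,\theta_b)$,
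\[
F'=j-(1+2\theta)v^2+\Pw+\theta\Pw'>0 .
\]
So $R(j)>0$ is attained at some $\theta_*\in[\theta_b,0)$, and $F'(\theta_*)=0$.

Put $X=\J-jt_f$. By Theorem~\ref{th:exp} and Appendix B, for each $\theta\in(-1,0)$,
\begin{equation}\label{eq:mgf}
\E e^{\theta X}\le e^{-F(\theta)t_f+o(t_f)}
\end{equation}
uniformly over policies. Markov's inequality at $\theta_*$ gives the upper bound.

For the lower bound, take policies that attain Eq.~(\ref{eq:mgf}) at $\theta_*$. For the binary sensor they can use periodic readings or none. Let $\PP_*$ be the law tilted by $e^{\theta_*X}$. For small $\delta'>0$,
\[
\ln\E_*e^{\pm\delta' X}\le[F(\theta_*)-F(\theta_*\pm\delta')]\,t_f+o(t_f).
\]
The bracket is $o(\delta')$. Hence $\PP_*(|X|\le\delta t_f)\to1$ for every $\delta>0$. Undoing the tilt, with $|\theta_*|<1$, gives
\[
\PP(\J\le(j+\delta)t_f)\ge e^{-(R(j)+\delta)t_f+o(t_f)} .
\]
Apply this with $j-\delta$ in place of $j$, use $R(j-\delta)\le R(j)+\delta$, and let $\delta\to0$. (If the policy above takes no readings, a very long period approximates it; we count the blind policy as the period $h=\infty$.) $\square$

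To compare with Eq.~(\ref{eq:blind}), set $j=(1-\epsilon)v^2$, so that $\theta_b=-\epsilon/2$ and
\[
F(\theta)=\epsilon^2v^2/4-v^2(\theta-\theta_b)^2+\theta\Pw(\theta).
\]
For $j<j_0$ it follows that $R(j)<\epsilon^2v^2/4$ exactly when $\Pw(-\epsilon/2)>0$. For $j\ge j_0$ we have $\Pw(-\epsilon/2)\ge\Pw(0)>0$, and the success exponent is zero, because $R(j')\le(j_0-j')^2/(4v^2)$ for $j'<j_0$. For the variable-precision sensor, the condition $\Pw(-\epsilon/2)>0$ reads $c<1/(2-\epsilon)$.

\section{D. Rare Failure}

We prove Theorem~\ref{th:odds}(ii). Since $j>j_0$, we have $F\le0$ for $\theta\le0$, $F'(0)>0$, and $F\to-\infty$ at infinity. Fix a maximizer $\theta>0$. Theorem~\ref{th:exp}, Appendix B and Markov's inequality give policies with $\PP(\J>jt_f)\le e^{-R(j)t_f+o(t_f)}$.

For the converse we use the standard entropy inequality
\begin{equation}\label{eq:entropy}
\QQ(A)\ln\frac1{\PP(A)}\le\KL(\QQ\|\PP)+\ln2,
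\end{equation}
valid for any event $A$ and any law $\QQ$. For each policy we build a law under which it fails, with relative entropy close to $R(j)t_f$.

Since $F(\theta)>0$ and $j\le v^2$, we have $\Pw(\theta)>0$. Let $h_*$ be the best period and $\Sigma_*=\Sigma_{h_*}$. Define $p=(\theta\Pw)'$ and $I=\theta(\Pw-p)>0$. Equation~(\ref{eq:foc}) and $F'(\theta)=0$ give
\begin{equation}\label{eq:saddle}
\begin{split}
C+ph_*&=\frac{\Sigma_*}{2(1+\theta\Sigma_*)},\\
p&=(1+2\theta)v^2-j>0,\\
R(j)&=I+\theta^2v^2 .
\end{split}
\end{equation}

\subsection*{One Inequality for All Waiting Times}

Define $\rho(h)\in(0,1]$ by $\rho-1-\ln\rho=2Ih$. We claim that
\begin{equation}\label{eq:tangent}
\tfrac12\rho(h)\Sigma_h\le C+ph\qquad\text{for all }h\ge0 .
\end{equation}
Use the variable $z=2h>0$, and set
\[
\varphi=\rho\,(1-e^{-z}),\qquad \alpha=\frac1{e^z-1},\qquad\beta=\frac I{1-\rho}.
\]
Then $\rho'=-\beta\rho$ and $\varphi'=(\alpha-\beta)\varphi$.

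At $z_*=2h_*$ the definition of $I$ gives
\[
Iz_*=\ln(1+\theta\Sigma_*)-\frac{\theta\Sigma_*}{1+\theta\Sigma_*},
\]
so $\rho=1/(1+\theta\Sigma_*)$ there. By Eqs.~(\ref{eq:foc}) and (\ref{eq:saddle}), $\varphi(z_*)=2C+pz_*$ and $\varphi'(z_*)=\Pw-I/\theta=p$. The line $2C+pz$ is thus tangent to $\varphi$, with positive slope.

Differentiating again,
\[
\frac{\varphi''}{\varphi}=-\alpha-2\alpha\beta+\beta^2+\beta\,\frac{I\rho}{(1-\rho)^2}.
\]
We have $Iz=\int_\rho^1(1-y)\,dy/y\le(1-\rho)^2/(2\rho)$ and $1/z\le1+\alpha$. The last term is therefore at most $\beta(1+\alpha)/2$. Wherever $\varphi'\ge0$ we have $\beta\le\alpha$, and so
\[
\varphi''/\varphi\le-\alpha(1+\beta)/2<0 .
\]
In particular $\varphi'$ cannot return to zero once it is negative. Hence $\varphi$ is concave for as long as it increases, and decreases afterwards. A tangent of positive slope lies above such a function, which proves Eq.~(\ref{eq:tangent}).

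\subsection*{A Pathwise Formula for the Work}

The readings cut $[0,t_f]$ into $N+1$ intervals, starting at $t_0=0,t_1,\dots,t_N$, of lengths $h_i$. On interval $i$ write $x=\mu+\eta$, where
\[
\eta_t=\sqrt2\int_{t_i}^te^{-(t-t')}dB_{t'},\qquad \dot\mu=\lambda-\mu=:u,
\]
and $\mu=x$ at $t_i$. Let $\zeta_i$ be the final value of $\eta$. Both $h_i$ and $u$ are determined by the full history up to $t_i$. By Eq.~(\ref{eq:work}), $W$ is the change in potential energy plus the Stratonovich integral $\int(\lambda-x)\circ dx$. This gives
\begin{equation}\label{eq:path}
\begin{split}
W={}&\int_0^{t_f}u^2dt+\tfrac12(\lambda_f-x_{t_f})^2-\tfrac12x_0^2\\
&+\sum_i\big(L_i-\tfrac12\zeta_i^2\big),
\end{split}
\end{equation}
where $L_i=\int u\,(\sqrt2\,dB-2\eta\,dt)$ over interval $i$. Given the history, $\zeta_i\sim\mathcal N(0,\Sigma_{h_i})$. Also $L_i$ is a centered Gaussian, and Young's convolution inequality bounds its variance by $18\int u^2dt$.

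\subsection*{Quiet Readings}

For a given policy, define a \textit{quiet law} interval by interval. Keep the law of $x_0$. Given the history, draw $\zeta_i\sim\mathcal N(0,\rho(h_i)\Sigma_{h_i})$, and draw the noise on the interval from its usual conditional law given $\zeta_i$. Interval $i$ adds $(\rho-1-\ln\rho)/2=Ih_i$ to the relative entropy. The total is exactly $It_f$, whatever the policy.

The following estimates hold under this law with probability tending to one, uniformly over policies.

First, $L_i$ is still conditionally a centered Gaussian, with no larger variance. Hence
\[
\E\exp\Big(-\delta\sum_iL_i-9\delta^2\int u^2dt\Big)\le1 .
\]
With $\delta=t_f^{-1/4}$, Markov's inequality gives $\sum_iL_i\ge-9\delta\int u^2dt-\sqrt{t_f}$.

Second, $\sum_i\Sigma_{h_i}\le2t_f$. The martingale sums $\sum_i\zeta_i$ and $\sum_i[\zeta_i^2-\rho(h_i)\Sigma_{h_i}]$ thus have variances at most $2t_f$ and $4t_f$. By Eq.~(\ref{eq:tangent}),
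\[
\tfrac12\sum_i\zeta_i^2\le C(N+1)+pt_f+o(t_f).
\]

Third, $x_{t_f}=x_0+\int u\,dt+\sum_i\zeta_i$. The Cauchy--Schwarz inequality gives
\[
\int u^2dt+\tfrac12(\lambda_f-x_{t_f})^2\ge\frac{(\lambda_f-x_0-\sum_i\zeta_i)^2}{t_f+2},
\]
and the right side is $v^2t_f+o(t_f)$.

Inserting the three estimates into Eq.~(\ref{eq:path}), we obtain
\begin{equation}\label{eq:quiet}
\J\ge(v^2-p)\,t_f-o(t_f).
\end{equation}

\subsection*{Adding a Headwind}

Regard $\J$ as a function of the undriven path $\xi$, whose law $\PP$ does not depend on the policy. Fix $w>2\theta v$. Given a policy $\pi$, let $\pi'$ subtract $w$ from each reading and then act as $\pi$. The policy $\pi$ on the path $\xi-w$ takes the same actions as $\pi'$ on $\xi$. By Eq.~(\ref{eq:work}),
\[
\J_\pi(\xi-w)=\J_{\pi'}(\xi)+w\lambda_f .
\]
Let $\QQ$ be the law of $\xi-w$ when $\xi$ has the quiet law of $\pi'$. Equation~(\ref{eq:saddle}) gives $v^2-p+wv>j$. By Eq.~(\ref{eq:quiet}), $\QQ(\J_\pi>jt_f)\to1$ uniformly in $\pi$.

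By Girsanov's theorem, shifting $\PP$ by $+w$ multiplies it by
\[
\exp\big[w(\xi_0+B_{t_f}/\sqrt2)-w^2(t_f+2)/4\big].
\]
The linear term has mean zero under the quiet law. Therefore
\[
\KL(\QQ\|\PP)=It_f+w^2(t_f+2)/4 .
\]
Equation~(\ref{eq:entropy}) bounds the optimal failure exponent by $I+w^2/4$. Letting $w\downarrow2\theta v$ gives $R(j)$. $\square$

\section{E. A Headwind That Defeats the Mean-Optimal Law}

We prove Theorem~\ref{th:fragile}. Number the readings as $t_i=ih$, $i\ge0$, and let $\ell_i=t_f-t_i+2$. On interval $i$ the function $u$ equals $u_i=(\lambda_f-x_{t_i})/\ell_i$. With $\Delta B_i$ the Brownian increment over that interval,
\[
u_{i+1}=u_i-\zeta_i/\ell_{i+1},\qquad L_i=u_i(2\zeta_i-\sqrt2\,\Delta B_i).
\]
The first relation gives
\[
hu_i^2+2u_i\zeta_i=\ell_iu_i^2-\ell_{i+1}u_{i+1}^2+\zeta_i^2/\ell_{i+1}.
\]
Equation~(\ref{eq:path}) therefore telescopes to
\[
W=\ell_0u_0^2-\frac{x_0^2}2+\sum_i\Big[\frac{\zeta_i^2}{\ell_{i+1}}-\frac{\zeta_i^2}2-\sqrt2\,u_i\Delta B_i\Big].
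\]

Let $w\ge0$ be continuous on $[0,1]$ and vanish near $0$, with $\int w^2=1/2$. Let $\QQ$ give $\sqrt2B$ the drift $-w(\sigma)$, where $\sigma=s/t_f$. Its relative entropy is $t_f/8$.

Put $\chi=(1-e^{-h})/h$. Under $\QQ$, uniformly in $i$,
\begin{align*}
\E\zeta_i&=-h\chi\,w(\sigma_i)+o(1),\\
\E u_i&=v+\chi\int_{\sigma_i}^1\frac{w(y)}y\,dy+o(1).
\end{align*}
The variance of $u_i$ is $O(1/\ell_i)$, so replacing $u_i$ by its mean changes the sum by $O(\sqrt{t_f})$ in $L^1$. The remaining summands are independent. Hence $W/t_f$ converges in probability to
\[
v^2+v\int w+\chi H-\frac{h\chi^2}4-\frac{\Sigma_h}{2h},
\]
where
\[
H=\int_0^1\frac{w(y)}y\int_0^yw(\sigma)\,d\sigma\,dy .
\]
The last three terms of the limit add up to $\chi\,[H-(3+e^{-h})/4]$.

For $w\propto\sigma^{-\beta}$ with $\beta<1/2$, we have $H=\int w^2/(1-\beta)$, which tends to $1$ as $\beta\uparrow1/2$. By monotone convergence, cutting $w$ off near $0$ and renormalizing changes $H$ arbitrarily little. We can thus arrange $H>(3+e^{-h})/4$. Then $\QQ(W>0)\to1$. Since $\J\ge W$, Eq.~(\ref{eq:entropy}) completes the proof. $\square$

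\section{F. The Threshold in a Linear Medium}

We prove Theorem~\ref{th:ln2}. Let $\mathcal H$ be the Hilbert space spanned by vectors $e_t$, $0\le t\le t_f$, with $\langle e_t,e_{t'}\rangle=G(t-t')$. To a trap path associate $f=\int e_t\,d\lambda_t$. Equations~(\ref{eq:work}) and (\ref{eq:medium}) give
\begin{equation}\label{eq:hilbert}
W=\tfrac12\|f\|^2-\int\xi\,d\lambda .
\end{equation}
The paths ending at $\lambda_f$ give an affine set of vectors $f$. Let $f_0$ be the point of least norm in its closure. Then $\langle f,f_0\rangle=\|f_0\|^2=2D$ for all of them.

\subsection*{Expensive Readings}

Orthonormalize $e_{t_1},e_{t_2},\dots$ in order, skipping those that lie in the span of their predecessors. This gives vectors $n_1,\dots,n_{N'}$ with $N'\le N$. Let $z_i$ be the corresponding normalized innovations of $\xi$. Given the earlier readings, $n_i$ is known and $z_i$ is standard normal.

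Given the whole record, $f$ is fixed. Let $y_i=\langle f,n_i\rangle$ and $b_i=\langle f_0,n_i\rangle$, and let $f^\perp$ be the part of $f$ orthogonal to all $n_i$. Then $\int\xi\,d\lambda$ is Gaussian with mean $\sum_iy_iz_i$ and variance $\|f^\perp\|^2$, so
\[
\frac1\theta\ln\E[e^{\theta W}|\,\text{record}]=\sum_i\Big(\frac{y_i^2}2-y_iz_i\Big)+\frac q2\|f^\perp\|^2 .
\]
Subtract $q(\langle f,f_0\rangle-2D)$, which is zero, and minimize over all $f\in\mathcal H$. The right side is then seen to be at least
\[
qD-\tfrac12\sum_i\big[(z_i+qb_i)^2-qb_i^2\big].
\]
For a standard normal $z$ and any real $b$,
\[
\E\,\sqrt q\,\exp\Big(-\frac\theta2\big[(z+qb)^2-qb^2\big]\Big)=1 .
\]
The product of these factors over the readings is therefore a martingale of mean one. As $\theta<0$, we obtain $\E[q^{N'/2}e^{\theta W}]\le e^{\theta qD}$. Since $q<1$ and $N\ge N'$, Eq.~(\ref{eq:ineq}) follows.

Now take $\theta=-\epsilon/2$. If $C\ge C_\epsilon$, then $e^{\theta C}\le\sqrt q$, so $\E e^{\theta\J}\le e^{\theta qD}$. Markov's inequality completes part (i).

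\subsection*{The Cost of a Tailwind}

Let the medium be regular, and choose the time unit so that $\int_0^\infty G\,dt=1$, that is $\hat G(0)=2$. Take a smooth, compactly supported $\psi$ that equals one on $[0,1]$. The squared Cameron--Martin norm of $\psi(t/t_f)$ for the stationary process $\xi$ is
\[
t_f\int\frac{|\hat\psi(\nu)|^2}{\hat G(\nu/t_f)}\frac{d\nu}{2\pi}=\frac{t_f}2\int\psi^2+o(t_f),
\]
by dominated convergence. Restriction to $[0,t_f]$ cannot increase this norm, and $\int\psi^2$ can be arbitrarily close to one. So there is a vector $\mathbf 1\in\mathcal H$ with $\langle\mathbf 1,e_t\rangle=1$ for all $t$ and $\|\mathbf 1\|^2\le t_f/2+o(t_f)$.

Since $\langle\mathbf1,f\rangle=\lambda_f$, this gives $D\ge v^2t_f-o(t_f)$. The uniform ramp gives the reverse bound, so $D=v^2t_f+o(t_f)$.

\subsection*{Cheap Readings}

Fix a period $h$ and a number $w$, both chosen below, and let $\rho=1/(1-\epsilon/2)$. The demon reads at the times $ih$, for $1\le i\le n=\lfloor(t_f-\sqrt{t_f})/h\rfloor$. From each reading and its own past actions it computes $y_i=\xi_{ih}-w$. It superposes three motions:
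\begin{enumerate}
\item a ramp of speed $v$;
\item a jump $y_i$ at time $ih$;
\item a ramp that undoes $\sum_iy_i$ during the last $\sqrt{t_f}$ time units.
\end{enumerate}
Call their vectors $f_1,f_2,f_3$. The matrix $K_{ik}=G((i-k)h)$ is positive definite, and its norm is bounded uniformly in $n$.

Define $\QQ$ by $\xi=\xi'+w$. Here $y=(\xi'_{ih})$ has law $\mathcal N(0,\rho K)$, and $\xi'$ has the usual conditional law given $y$. Thus $\xi'$ is centered, with covariance at most $\rho$ times the original one. By the Cameron--Martin formula,
\begin{equation}\label{eq:KLhot}
\KL(\QQ\|\PP)=\frac n2(\rho-1-\ln\rho)+\frac{w^2}2\|\mathbf1\|^2 .
\end{equation}

We evaluate Eq.~(\ref{eq:hilbert}) in $\QQ$-probability. The shift contributes $-wvt_f$, and $\|f_1\|^2/2=v^2t_f+o(t_f)$. The jumps alone contribute $y^{\mathsf T}Ky/2-|y|^2$. This has variance $O(n)$ and mean
\[
\rho\big(\tfrac12\operatorname{tr}K^2-n\big)\le-\tfrac12\rho n(1-\delta_h),
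\]
where $\delta_h=2\sum_{k\ge1}G(kh)^2\to0$ as $h\to\infty$.

The quantities $\langle f_1,f_2\rangle$, $\int\xi'dt$ and $\sum_iy_i$ are centered Gaussians of variance $O(t_f)$. The final ramp therefore has speed $O(1)$. Both $\|f_3\|$ and the integral of $\xi'$ against that ramp are $O(t_f^{1/4})$, and its cross terms with $f_1,f_2$ are $O(t_f^{3/4})$. Altogether,
\[
\J/t_f\le v^2-wv-\Delta_h/h+o(1),
\]
where $\Delta_h=\rho(1-\delta_h)/2-C$.

Choose $w=\epsilon v-\Delta_h/(hv)+h^{-2}$. Then $\QQ(\J\le(1-\epsilon)D)\to1$. Using $\rho(1-\epsilon/2)=1$ and $\ln\rho=\epsilon C_\epsilon$ in Eq.~(\ref{eq:KLhot}), we find
\[
\limsup_{t_f\to\infty}\frac{\KL(\QQ\|\PP)}{t_f}\le\frac{\epsilon^2v^2}4-\frac{\epsilon(C_\epsilon-C)}{2h}+o(1/h).
\]
For $C<C_\epsilon$ and large $h$, this is strictly less than $\epsilon^2v^2/4$. Equation~(\ref{eq:entropy}) then proves part (ii). $\square$

\end{document}
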